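\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\hG}{\hat G}
\newcommand{\hf}{\hat f}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\negl}{O(n^{-\infty})}

\title{Optimal rates for the Generalized Maximum Likelihood Estimator of a population mean when many strata are empty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ strata, where stratum $i$ contributes $K_i\sim Poisson(\lambda_i)$ binary observations with success probability $p_i$, and the pairs $(\lambda_i,p_i)$ are drawn from an unknown distribution $G$. Greenshtein and Ritov showed that the Generalized Maximum Likelihood Estimator (GMLE) of $E_Gp$ is consistent although many strata are empty, and they asked for its rate.

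We prove that at every $G$, with no support or moment condition, the GMLE attains the local minimax risk, up to a power of $\log n$ and an additive term of nearly parametric order.

When $a\le\lambda\le b$ the logarithmic loss disappears. The minimax risk has exact order $\rho^{-d_n}$, where $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$ and $d_n$ is the largest $d$ with $d!\,\{16b/(b-a)^2\}^d\le n$. The GMLE attains this order without knowing $a$ or $b$. Previously only the leading term of the logarithm of the minimax risk was known, through an estimator that uses $a$ and $b$. When only $\lambda\ge a$ is assumed, the GMLE is minimax up to a factor $4+o(1)$. Sharp thresholds for persistence follow.
\end{abstract}

\section{Introduction}

This paper concerns the accuracy with which a population mean can be estimated when the stratification is so fine that a fixed fraction of the strata contain no observation. Such stratifications arise under non-response and in observational studies, where selection is ignorable only within small, homogeneous groups. The empty strata cannot be dropped, since the chance of being empty may be related to the outcome.

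Greenshtein and Ritov (2019) model the number of observations in stratum $i$ as $K_i\sim Poisson(\lambda_i)$, and the number of successes as $X_i\sim B(K_i,p_i)$, where $(\lambda_i,p_i)\sim G$. They estimate $E_Gp$ by $E_{\hG}p$, where $\hG$ is the GMLE of Kiefer and Wolfowitz (1956). Their main theorem, stated for a bounded parameter space, is that $\hG$ is weakly consistent. Hence $E_{\hG}p\to E_Gp$ when $G$ has no mass at $\lambda=0$. They leave the rate open, even for a fixed $G$ supported away from $\lambda=0$, and they ask whether the estimator is optimal. See Greenshtein and Ritov (2022, 2026) for further consistency results.

\subsection{Related results.}

{\bf Minimax rates.} The closest result is due to Ali (2026). For known $0<a<b$ and $a\le\lambda\le b$, Ali proves that the minimax root mean squared error is
\begin{equation}\label{ali}
\rho^{-(1+o(1))\log n/\log\log n},\qquad \rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.
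\end{equation}
The estimator is built from the Chebyshev polynomial of the interval $[a,b]$, a device used for support size estimation by Wu and Yang (2019). This result does not concern the GMLE, and the $o(1)$ in (\ref{ali}) leaves the order of the risk undetermined.

\medskip\noindent
{\bf The fitted density.} For one-dimensional Gaussian and Poisson mixtures, Han, Mart\'inez Le\'on and Qian (2026) prove that the fitted density is accurate on every bounded interval, whatever the mixing distribution. We need a two-dimensional statement of this type. It does not follow from their theorems, because the $\lambda$-marginal of $\hG$ need not be a GMLE for the $K_i$. For global Hellinger rates in one dimension see Shen and Wu (2022). For parametric rates under finitely supported mixing distributions see Zhang and Volgushev (2026).

\subsection{Summary.}

Theorem \ref{main} replaces consistency by an error bound that holds at every $G$, for every maximizer of the likelihood, and without the boundedness assumption. The bound matches a local lower bound up to a power of $\log n$ and a nearly parametric term.

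Theorem \ref{bounded} sharpens (\ref{ali}) to the exact order $\rho^{-d_n}$ and shows that the GMLE attains it for all $[a,b]$ simultaneously. It also shows that, in a generic sense, no estimator is faster at a fixed $G$.

Theorem \ref{unbounded} treats unbounded $\lambda$, where the worst-case error has the larger order $e^{-2\sqrt{a\log n}}$. Corollary \ref{pers} determines how small the intensities may become as $n$ grows.

We treat Poisson sample sizes only. For bounded binomial sample sizes the mean is not identifiable. Greenshtein and Ritov pose the optimality question in terms of domination along all sequences $G_n$. We do not settle that formulation; our optimality statements are minimax and locally minimax.

\section{Formulation, the estimator, and a benchmark.}

Let $\theta=(\lambda,p)$, $\xi=(\lambda p,\lambda(1-p))$ and $q_x(k)=e^{-x}x^k/k!$. Given $\theta_i=\theta$, the observation $Y_i=(X_i,K_i-X_i)$ has density
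$$f_\theta(y)=q_{\xi_1}(y_1)\,q_{\xi_2}(y_2),\qquad y\in\{0,1,\dots\}^2 .$$
We write $|y|=y_1+y_2$. For finite signed measures, $f_\mu=\int f_\theta\,d\mu(\theta)$ and $q_\sigma=\int q_\lambda\,d\sigma(\lambda)$. The measure with density $\phi$ with respect to $\mu$ is denoted $\phi\mu$.

The $\theta_i$ are iid from $G$, and the target is $\eta(G)=\int p\,dG$. We call the distribution $\nu$ of $\lambda$ under $G$ the \emph{design}. Let $f=f_G$, $Pt=\sum_yt(y)f(y)$ and $P_nt=n^{-1}\sum_it(Y_i)$.

\medskip\noindent
{\bf The difficulty.} Put $\psi(y)=y_1/|y|$ and $\psi(0)=0$. If $g$ is bounded, $g(0)=1$, and $Q(\lambda)=\sum_kg(k)q_\lambda(k)$, then
\begin{equation}\label{unb}
E_\theta\,\psi(Y)\{1-g(K)\}=p\{1-Q(\lambda)\}.
\end{equation}
Since $Q$ is analytic and $Q(0)=1$, it cannot vanish on an interval. Making it small there requires a large $g$.

\subsection{The GMLE.}

The parameter space $\Omega$ is any closed subset of $[0,\infty)\times[0,1]$ with $G(\Omega)=1$. It may be the whole set, and none of our constants depends on it. A GMLE is any distribution $\hG$ on $\Omega$ that maximizes $\prod_if_{\hG}(Y_i)$. It need not be unique. We write $\hf=f_{\hG}$ and $\hat\eta=\eta(\hG)$.

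Differentiating the likelihood gives $P_n(f_\mu/\hf)\le\mu(\Omega)$ for every finite positive measure $\mu$ on $\Omega$; see Lindsay (1995). Thus, for measurable $0\le\phi\le1$,
\begin{equation}\label{kkt}
P_n\frac{f_{\phi G}}{\hf}\le\int\phi\,dG,\qquad P_n\frac{f_{\phi\hG}}{\hf}=\int\phi\,d\hG .
\end{equation}
Equality holds in the second relation because the inequalities for $\phi\hG$ and $(1-\phi)\hG$ add up to an identity. This relation is Theorem 2 of Greenshtein and Ritov (2019).

Let $\mathcal A$ be the event that $f(Y_i)\ge n^{-3}(1+K_i)^{-3}$ for all $i$. Its complement has probability at most $n^{-2}\sum_{k\ge0}(1+k)^{-2}\le2n^{-2}$. Taking $\phi=1$ in (\ref{kkt}) gives $\hf(Y_i)\ge f(Y_i)/n$. So on $\mathcal A$,
\begin{equation}\label{floor}
\hf(Y_i)\ge n^{-4}(1+K_i)^{-3},\qquad i=1,\dots,n .
\end{equation}

\subsection{A local benchmark.}

For nonnegative sequences let $H^2(f,f')=\sum(\sqrt f-\sqrt{f'})^2$. The risk of an estimator $T$ is $R_n(T,G)=E_G|T-\eta(G)|$. With $G'$ ranging over distributions on $\Omega$, define
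\begin{align*}
\omega_G(\eps)&=\sup\{|\eta(G')-\eta(G)|:\ H(f_{G'},f_G)\le\eps\},\\
R_n^{\rm loc}(G)&=\sup_{G'}\inf_T\max\{R_n(T,G),R_n(T,G')\}.
\end{align*}
The first is a local version of the modulus of Donoho and Liu (1991); see also Polyanskiy and Wu (2019). The second is a two-point benchmark as in Cai and Low (2015). It is the risk of a statistician who is told that the truth is either $G$ or its hardest alternative.

Le Cam's inequality states that
\begin{equation}\label{lecam}
\max\{R_n(T,G),R_n(T,G')\}\ge\tfrac12|\eta(G)-\eta(G')|\,\{1-TV(f_G^{\otimes n},f_{G'}^{\otimes n})\}.
\end{equation}
The last factor is at least $1/8$ if $nH^2(f_G,f_{G'})\le1$, and it tends to one if $nH^2\to0$. Consequently
\begin{equation}\label{mod}
R^{\rm loc}_n(G)\ge\omega_G(n^{-1/2})/16,\qquad \omega_G(t\eps)\le t^2\omega_G(\eps)\quad(t\ge1).
\end{equation}
For the second inequality, replace $G'$ by $G+t^{-2}(G'-G)$ and use the convexity of $H^2$.

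\section{Rates and optimality results.}

Throughout, $L=\log n$, $n$ is sufficiently large, and $0/0=0$. In Sub-Sections \ref{s:loc} and \ref{s:main}, the constants $C,c$ and the threshold on $n$ are absolute. We write $\negl$ for a quantity bounded in absolute value by $Ce^{-cL^{5/4}}$. Such a quantity remains $\negl$ after multiplication by a fixed power of $n$. The powers of $L$ have not been optimized.

\subsection{Localizing the GMLE.}\label{s:loc}

Without tail conditions, $H(\hf,f)$ is not uniformly small. We show that it becomes small after discounting the strata with large $\lambda$. The plan is that of Han, Mart\'inez Le\'on and Qian (2026): perturb $\hG$ locally, and bound the difference between localizing the mixing distribution and localizing the density. Inequalities of a similar kind go back to Jiang and Zhang (2009). Here the difference is handled by the following expansion of the Poisson kernel, which can be multiplied across coordinates.

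Fix $1/n\le s\le L^{-12}$, and set
$$B=32L/s,\qquad J=\lceil L^{5/4}\rceil,\qquad M=\lceil L^3\rceil,\qquad \cJ=\{0,\dots,J\}\cup\{iM:\ i\in\mathbb Z,\ |i|\le J\}.$$

\begin{lemma}\label{shift}
For each integer $0\le k\le B$ there are numbers $\gamma_j$, $j\in\cJ$, vanishing when $k+j<0$, such that $\sum_j|\gamma_j|\le CL^{-2}$ and, uniformly in $x\ge0$,
\begin{align}
e^{-s(x-k)}q_x(k)&=q_x(k)+\sum_j\gamma_jq_x(k+j)+\negl,\label{sh1}\\
\sum_j|\gamma_j|\,q_x(k+j)&\le CL^{-2}q_x(k)+\negl.\label{sh2}
\end{align}
\end{lemma}

\begin{proof}
Let $W=\{x\ge0:|\sqrt x-\sqrt k|\le2\sqrt J\}$. We will choose a function $v$, with $|v|\le1/2$ on $W$, such that
\begin{equation}\label{series}
e^{-s(x-k)}-1=\sum_{m\ge0}\alpha_mv(x)^m\ \text{ on }W,\qquad\sum_m|\alpha_m|\le CL^{-2}.
\end{equation}
We then truncate the series at $m=J$, at a cost of at most $2^{-J}$ on $W$, and use the identity $x^jq_x(k)=\frac{(k+j)!}{k!}q_x(k+j)$.

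i) Suppose $k\le L^{10}$. Take $v=x/(4L^{10})$. Then $0\le v\le1/2$ on $W$, and $\sum|\alpha_m|=e^{sk+4sL^{10}}-1\le CL^{-2}$. For $0\le m\le J$ let $\gamma_m=\alpha_m(k+m)!/\{k!(4L^{10})^m\}$, and let the other $\gamma_j$ vanish. Then $|\gamma_m|\le|\alpha_m|$ and $\gamma_mq_x(k+m)=\alpha_mv^mq_x(k)$. This proves the claims on $W$.

ii) Suppose $k>L^{10}$. Take $v=\frac12\{(x/k)^M-(x/k)^{-M}\}$, so that $x=k\exp(M^{-1}\operatorname{arsinh}v)$. The sum of the absolute values of the Taylor coefficients is a submultiplicative norm, and the norm of $\operatorname{arsinh}$ is $\arcsin1=\pi/2$. Since $sk\le32L$,
$$\sum|\alpha_m|\le\exp\{sk(e^{\pi/(2M)}-1)\}-1\le CL^{-2}.$$
For $|j|\le JM$ and $x\in W$ we have
$$|j\log(x/k)|\le CJM\sqrt{J/k}\le CL^{-1/8},\qquad\frac{(k+j)!}{k!\,k^j}=e^{O(j^2/k)}\le2 .$$
In particular, $|v|\le1/2$ and $(x/k)^j\le2$ on $W$, and (\ref{series}) holds. By the binomial formula, $\sum_{m\le J}\alpha_mv^m=\sum_{j\in\cJ}\beta_j(x/k)^j$ with $\sum|\beta_j|\le\sum|\alpha_m|$. Let $\gamma_j=\beta_j(k+j)!/(k!\,k^j)$. Then $|\gamma_j|\le2|\beta_j|$ and $\gamma_jq_x(k+j)=\beta_j(x/k)^jq_x(k)$. Again the claims hold on $W$.

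It remains to consider $x\notin W$. From $k!\ge(k/e)^k$ and $\log t\le t-1$,
\begin{equation}\label{tail}
q_x(k)\le e^{-(\sqrt x-\sqrt k)^2}.
\end{equation}
In both cases, every shift that was used satisfies $|\sqrt{k+j}-\sqrt k|\le\sqrt J$. So off $W$, all the Poisson probabilities that occur in (\ref{sh1}) and (\ref{sh2}) are at most $e^{-J}$. As $e^{-s(x-k)}\le n^{32}$, all the terms are $\negl$.
\end{proof}

Let $\phi(\theta)=e^{-s\lambda}$ and $w(y)=e^{-s|y|}$, and put
$$F=f+\hf,\qquad h=\frac{f-\hf}F,\qquad u=f_{\phi G}-f_{\phi\hG},\qquad\cE_s=\sum_ywFh^2 .$$
On the set $S=\{y:|y|\le B,\ F(y)\ge n^{-10}\}$, define $r$ by $u=wF(h+r)$. The next lemma is deterministic and holds for any two distributions $G,\hG$.

\begin{lemma}\label{comm}
On $S$ we have $|r|\le CL^{-2}$ and $f_{\phi G}+f_{\phi\hG}\ge wF/2$. Moreover,
$$\sum_SwFr^2\le CL^{-3/2}\cE_s+\negl .$$
\end{lemma}

\begin{proof}
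Fix $y\in S$ and multiply the expansions (\ref{sh1}) for the two coordinates. This gives coefficients $\gamma_j(y)$, $j\in\cJ^2$, with $\sum_j|\gamma_j(y)|\le CL^{-2}$ and
\begin{align*}
\phi(\theta)f_\theta(y)/w(y)&=f_\theta(y)+\sum_j\gamma_j(y)f_\theta(y+j)+\negl,\\
\sum_j|\gamma_j(y)|f_\theta(y+j)&\le CL^{-2}f_\theta(y)+\negl .
\end{align*}
Integrating against $G+\hG$ yields $\sum_j|\gamma_j(y)|F(y+j)\le CL^{-2}F(y)$, and then the lower bound on $f_{\phi G}+f_{\phi\hG}$. Integrating the first line against $G-\hG$ yields
$$(Fr)(y)=\sum_j\gamma_j(y)\,(Fh)(y+j)+\negl .$$
Since $|h|\le1$, we get $|r|\le CL^{-2}$. By Cauchy--Schwarz,
$$(Fr^2)(y)\le CL^{-2}\sum_j|\gamma_j(y)|\,(Fh^2)(y+j)+\negl .$$
Multiply by $w(y)$, which is at most $2w(y+j)$, and sum over $y\in S$. The last claim follows from $|\gamma_j(y)|\le CL^{-2}$ and $\#\cJ^2\le CL^{5/2}$.
\end{proof}

We also need a uniform deviation bound. Its proof is the usual covering by local moments, as in Zhang (2009) and Shen and Wu (2022).

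\begin{lemma}\label{emp}
Let $L^2\le N\le n^2$. Let $V(y,z)$, $z\in[0,1]^2$, be a non-random function that is bounded by $3$ in absolute value, vanishes for $|y|>N$, and is $n^{30}$-Lipschitz in $z$. With probability at least $1-n^{-3}$, every function $t(y)=V(y,f_{\mu_1}(y),f_{\mu_2}(y))$, where $\mu_1,\mu_2$ are sub-probability measures, satisfies
$$|(P_n-P)t|\le C\sqrt{Pt^2\cdot NL^3/n}+CNL^3/n .$$
\end{lemma}

\begin{proof}
For complex $z$, $|q_{z^2}(k)|=e^{2(\operatorname{Im}z)^2}q_{|z|^2}(k)$. By Cauchy's estimate, the Taylor coefficients of $z\mapsto q_{z^2}(k)$ at any real point are at most $e^2$ in absolute value.

Cover $[0,2\sqrt N]^2$ by $O(N)$ disjoint unit squares in the coordinates $(\sqrt{\xi_1},\sqrt{\xi_2})$. Outside these squares, (\ref{tail}) gives $f_\theta(y)\le e^{-N}$ for $|y|\le N$. On each square, expand $f_\theta(y)$ about the centre, to degree $CL$ in each coordinate. It follows that on $\{|y|\le N\}$, each $f_\mu$ is within $n^{-33}$ of a linear combination of $O(NL^2)$ fixed functions bounded by $e^4$, with coefficients in $[-1,1]$.

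Rounding the coefficients to multiples of $n^{-36}$ shows that the class of functions $t$ has a $1/n$-net in the supremum norm, of cardinality at most $\exp(CNL^3)$. Apply Bernstein's inequality to the members of the net and take a union bound.
\end{proof}

\begin{proposition}\label{local}
Fix $1/n\le s\le L^{-12}$. On $\mathcal A$, outside an event of probability $n^{-3}$, every GMLE satisfies
$$\cE_s+H^2(f_{\phi G},f_{\phi\hG})\le\frac{CL^4}{ns}.$$
\end{proposition}

\begin{proof}
Define
$$t=\frac{u}{\max(\hf,\ f/2,\ n^{-10}/3)}\,1\{|y|\le B\}.$$
Since $\max(\hf,f/2)\ge F/3$, we have $|t|\le3$, and on $S$ the third entry of the maximum may be dropped. Note that
\begin{equation}\label{tilt}
e^{-s\lambda}f_{(\lambda,p)}(y)=(1+s)^{-|y|}f_{((1+s)\lambda,p)}(y).
\end{equation}
Treating $|y|>B$ and $\{|y|\le B,\ F<n^{-10}\}$ separately, we obtain
\begin{equation}\label{off}
\sum_{y\notin S}\big(f_{\phi G}+f_{\phi\hG}+wF+f|t|\big)\le C/n .
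\end{equation}

First we bound $P_nt$ from above. If $K_i\le B$, then $Y_i\in S$ by (\ref{floor}). At such a point $t\le u/\hf$. Indeed, equality holds unless $\hf<f/2$, and in that case $h>1/3$, so $u>0$ by Lemma \ref{comm}. If $K_i>B$, then (\ref{floor}) and (\ref{tilt}) give
$$(u/\hf)(Y_i)\ge-n^4(1+K_i)^3e^{-sK_i/2}\ge-Cn^4s^{-3}e^{-sB/4}\ge-C/n .$$
By (\ref{kkt}), $P_n(u/\hf)\le\int\phi\,d(G-\hG)=\sum_yu$. Therefore
\begin{equation}\label{up}
P_nt\le\sum_yu+C/n .
\end{equation}

Next we bound $Pt$ from below. On $S$ we have $ft-u=u\chi$, where $\chi=\min\{2h/(1-h),1\}$. For $0<|h|\le1$ the ratio $\chi/h$ lies in $[1,3]$. Hence
$$ft-u\ge wF(h^2-3|hr|)\ge wF\big(\tfrac12h^2-\tfrac92r^2\big)\quad\text{on }S .$$
Also $|t|\le3w|h+r|$ on $S$. Lemma \ref{comm} and (\ref{off}) now give
\begin{equation}\label{down}
Pt-\sum_yu\ge\cE_s/3-C/n,\qquad Pt^2\le C\cE_s+C/n .
\end{equation}

The function $t$ has the form required in Lemma \ref{emp}, with $N=B$, $\mu_1=\hG$ and $\mu_2=\phi\hG$; clipping its defining formula to $[-3,3]$ does not change $t$. By (\ref{up}) and (\ref{down}),
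$$\cE_s/3\le(P-P_n)t+C/n\le C\sqrt{\cE_sBL^3/n}+CBL^3/n .$$
Thus $\cE_s\le CBL^3/n\le CL^4/(ns)$. Finally, by Lemma \ref{comm} and (\ref{off}),
$$H^2(f_{\phi G},f_{\phi\hG})\le\sum_y\frac{u^2}{f_{\phi G}+f_{\phi\hG}}\le2\sum_SwF(h+r)^2+\frac Cn\le C\cE_s+\frac Cn .$$
This proves the proposition.
\end{proof}

\noindent{\bf Remark.} For a fixed $G$, the proposition with $s=L^{-12}$ and the Borel--Cantelli lemma give $\hf(y)\to f(y)$ for all $y$, almost surely. The Laplace transform of $\xi$ under $\hG$ then converges on $[0,1]^2$ to that under $G$. This recovers the weak convergence theorem of Greenshtein and Ritov, for an arbitrary $\Omega$.

\subsection{An arbitrary mixing distribution.}\label{s:main}

\begin{theorem}\label{main}
There are absolute constants $C_0,C,n_0$ such that the following holds with $\eps_n=C_0(\log n)^8/\sqrt n$. For all $n\ge n_0$, all $\Omega$, and all $G$ on $\Omega$, with probability at least $1-3n^{-2}$, every GMLE satisfies
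\begin{equation}\label{mainineq}
|\hat\eta-\eta(G)|\le\omega_G(\eps_n)+\eps_n .
\end{equation}
Consequently, $R_n(\hat\eta,G)\le C(\log n)^{16}R_n^{\rm loc}(G)+2\eps_n$.
\end{theorem}

\begin{proof}
Let $\eps=L^8/\sqrt n$. Put $B_l=2^lL^{12}$ for $0\le l\le l^*$, where $n/2<B_{l^*}\le n$. Let $I_0=\{|y|\le B_0\}$ and $I_l=\{B_{l-1}<|y|\le B_l\}$. We work on $\mathcal A$ and discard $O(L)$ further events, each of probability at most $n^{-3}$. Proposition \ref{local} with $s=1/B_l$ and Cauchy--Schwarz give
\begin{equation}\label{l1}
\sum_{I_l}|\hf-f|\le C\sqrt{B_lL^4/n},\qquad0\le l\le l^* .
\end{equation}

i) We first show that
\begin{equation}\label{obs}
\Big|\sum_y\psi\,(\hf-f)\Big|\le C\eps .
\end{equation}
The bounds (\ref{l1}) deteriorate as $l$ grows. We offset this by the fact that $\psi(y)$ is close to the fitted posterior mean of $p$ when $|y|$ is large.

Let $\zeta=\psi-f_{p\hG}/\hf$. The second relation in (\ref{kkt}), applied to the function $p$, gives
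\begin{equation}\label{dec}
\sum_y\psi\,(\hf-f)=(P_n-P)\psi+\sum_y\zeta\hf-P_n\zeta .
\end{equation}
By Hoeffding's inequality, $|(P_n-P)\psi|\le C\sqrt{L/n}$. The same inequality for the binomial distribution gives $f_\theta(y)\le\exp\{-2|y|(p-\psi(y))^2\}$. So, by Jensen's inequality, whenever $\hf(y)>0$,
\begin{equation}\label{jensen}
e^{2|y|\zeta(y)^2}\le\frac1{\hf(y)}\int e^{2|y|(p-\psi(y))^2}f_\theta(y)\,d\hG\le\frac1{\hf(y)} .
\end{equation}

Let $\underline f(y)=n^{-4}(1+|y|)^{-3}$ and $D=\{\hf\ge\underline f\}$. The set $D$ contains all the observations, and $\sum_{y\notin D}\hf\le2n^{-4}$. We have $|\zeta|\le\beta_0:=1$ everywhere. By (\ref{jensen}), $|\zeta|\le\beta_l:=C\sqrt{L/B_l}$ on $D\cap I_l$ for $l\ge1$, and $|\zeta|\le C\sqrt{L/n}$ on $D\cap\{|y|>B_{l^*}\}$.

Let $t_l$ be the function $1_{I_l}\{\psi-f_{p\hG}/\max(\hf,\underline f)\}$, clipped to $[-\beta_l,\beta_l]$. It equals $\zeta$ on $D\cap I_l$, so
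$$\sum_y\zeta\hf-P_n\zeta=\sum_{l=0}^{l^*}\Big\{\sum_yt_l(\hf-f)+(P-P_n)t_l\Big\}+O\big(\sqrt{L/n}\big).$$
Apply (\ref{l1}), and apply Lemma \ref{emp} to $t_l/\beta_l$ with $N=B_l$. The $l$th term is at most
$$C\beta_l\big(\sqrt{B_lL^4/n}+B_lL^3/n\big)$$
in absolute value. This is at most $C\eps$ for $l=0$, and at most $CL^{7/2}/\sqrt n$ for each of the $O(L)$ other values of $l$. Together with (\ref{dec}), this proves (\ref{obs}).

ii) Now take $s=L^{-12}$, and define a measure on $\Omega$ by
$$\mu=\phi\hG+(1-\phi)G .$$
Adding a common nonnegative sequence does not increase $H$. So Proposition \ref{local} gives $H(f_\mu,f)\le H(f_{\phi\hG},f_{\phi G})\le C\eps$. The total mass $Z$ of $\mu$ therefore satisfies $|\sqrt Z-1|\le C\eps$. For the distribution $G'=\mu/Z$ we obtain
$$H(f_{G'},f)\le C\eps,\qquad\Big|\eta(G')-\int p\,d\mu\Big|\le C\eps .$$
By (\ref{unb}) with $g(k)=(1-s)^k$,
$$\hat\eta-\int p\,d\mu=\int p(1-\phi)\,d(\hG-G)=\sum_y\psi\,\{1-(1-s)^{|y|}\}(\hf-f).$$
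The right side is $O(\eps)$, by (\ref{obs}) and because $\sum w|\hf-f|\le\sqrt{2\cE_s}\le C\eps$. Thus $|\hat\eta-\eta(G')|\le C\eps$, while $|\eta(G')-\eta(G)|\le\omega_G(C\eps)$. This proves (\ref{mainineq}). The risk bound follows from (\ref{mod}).
\end{proof}

To obtain explicit rates we bound $\omega_G$. The alternative $G'$ may have mass anywhere, including near $\lambda=0$, so a function $Q$ that is merely small on the support of $\nu$ does not suffice. We use a \emph{nonnegative} $Q$, as in classical moment bounds on the mass of a point. See Mao and Lindsay (2007) for related one-sided bounds in Poisson mixtures.

\begin{lemma}\label{test}
Let $g$ be bounded with $g(0)=1$, and suppose that $Q(\lambda)=\sum_kg(k)q_\lambda(k)\ge0$ for all $\lambda\ge0$. Put $\|g\|_\nu^2=\sum_kg(k)^2q_\nu(k)$. Then
$$\omega_G(\eps)\le\int Q\,d\nu+2\eps+4\eps\|g\|_\nu+2\eps^2\|g\|_\infty .$$
\end{lemma}

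\begin{proof}
Let $f'=f_{G'}$ satisfy $H(f',f)\le\eps$, and let $\Delta=2\eps\|g\|_\nu+\eps^2\|g\|_\infty$. From
$$f'-f=2\sqrt f(\sqrt{f'}-\sqrt f)+(\sqrt{f'}-\sqrt f)^2$$
we get $\sum_y|g(|y|)|\,|f'-f|\le\Delta$. Also $\sum|f'-f|\le2\eps$. By (\ref{unb}), $|\int p(1-Q)\,d(G'-G)|\le2\eps+\Delta$. Since $Q\ge0$ and $\int Q\,dG'\le\int Q\,d\nu+\Delta$, both $\int pQ\,dG$ and $\int pQ\,dG'$ lie in $[0,\int Q\,d\nu+\Delta]$. Adding the two bounds proves the lemma.
\end{proof}

\begin{corollary}\label{finite}
If $\nu$ is supported on finitely many positive points $x_1,\dots,x_m$, then $R_n(\hat\eta,G)\le C_\nu(\log n)^8/\sqrt n$, whatever the conditional distribution of $p$ given $\lambda$.
\end{corollary}

\begin{proof}
Take $Q(\lambda)=e^{-\lambda}\prod_j(1-\lambda/x_j)^2$. Its $g$ has finite support, and $\int Q\,d\nu=0$.
\end{proof}

\subsection{Intensities in a bounded interval.}

Fix $0<a<b$, and let $\Gamma[a,b]$ be the class of $G$ under which $a\le\lambda\le b$. Every compactly supported $G$ whose support avoids $\lambda=0$ belongs to such a class. With $\rho$ as in (\ref{ali}), define
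$$\kappa=\frac{16b}{(b-a)^2},\qquad N_d=\kappa^dd!,\qquad d_n=\max\{d:N_d\le n\}.$$
By Stirling's formula, $d_n=L/\{\log L-\log\log L+O(1)\}$. In this sub-section, constants and the threshold on $n$ may depend on $a$ and $b$.

\begin{theorem}\label{bounded}
The minimax risk over $\Gamma[a,b]$ has exact order $\rho^{-d_n}$, and the GMLE attains it. More precisely:

\smallskip\noindent
{\rm i)} For every $G\in\Gamma[a,b]$, with probability at least $1-3n^{-2}$, every GMLE satisfies $|\hat\eta-\eta(G)|\le C\rho^{-d_n}$. For fixed $b$, this holds uniformly in $0<a\le b/2$.

\smallskip\noindent
{\rm ii)} Suppose that $G\in\Gamma[a,b]$ dominates $\delta$ times Lebesgue measure on $[a,b]\times[0,1]$. There is a distribution $G'_n$ with the same design as $G$, within $\delta(b-a)$ of $G$ in total variation, such that for every estimator $T$,
$$\max\{R_n(T,G),R_n(T,G_n')\}\ge c\,\delta\rho^{-d_n}.$$

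\noindent
{\rm iii)} Let $\nu$ be a distribution on $[a,b]$ with a density bounded away from zero. Let $\Gamma_\nu$ be the complete metric space, under total variation, of all $G$ with design $\nu$. For any estimators $T_n$ and any positive $\alpha_n\to0$, all $G$ outside a meagre subset of $\Gamma_\nu$ satisfy
$$\limsup_n\frac{R_n(T_n,G)}{\alpha_n\rho^{-d_n}}=\infty .$$
\end{theorem}

\begin{proof}
Let $x_0=(a+b)/2$ and $\ell=(b-a)/2$. Then $\kappa=4b/\ell^2$, $x_0/\ell=(\rho+\rho^{-1})/2$ and $1-x_0/b=\ell/b$. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$.

\smallskip
i) For a large even $d$ take
$$Q(\lambda)=e^{-\ell\lambda/b}\,\frac{1+\mathsf T_d((\lambda-x_0)/\ell)}{1+\mathsf T_d(x_0/\ell)} .$$
Then $Q\ge0$ and $Q(0)=1$. The denominator is at least $\rho^d/2$, so $Q\le4\rho^{-d}$ on $[a,b]$. The corresponding $g$ is determined by $e^\lambda Q(\lambda)=\sum_kg(k)\lambda^k/k!$.

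The exponential factor in $Q$ is chosen so that the variance can be bounded without loss. Define $g_j$ by $e^{x_0z/b}(z-x_0)^j=\sum_kg_j(k)z^k/k!$. The monomials $z^k$ are orthogonal, with squared norms $k!\,b^k$, for the measure $(\pi b)^{-1}e^{-|z|^2/b}dA(z)$ on the complex plane. Since $q_\nu(k)\le b^k/k!$, completing the square gives
$$\|g_j\|_\nu^2\le\sum_kg_j(k)^2\frac{b^k}{k!}=\frac{e^{x_0^2/b}}{\pi b}\int|z-x_0|^{2j}e^{-|z-x_0|^2/b}\,dA(z)=e^{x_0^2/b}j!\,b^j .$$
Moreover,
$$g_j(k)=\sum_{i\le\min(j,k)}\frac{j!}{(j-i)!}(-x_0)^{j-i}\binom ki\Big(\frac{x_0}b\Big)^{k-i},\qquad\binom ki\Big(\frac{x_0}b\Big)^{k-i}\Big(\frac\ell b\Big)^i\le1,$$
so $\|g_j\|_\infty\le e^{x_0}j!\,(b/\ell)^j$. Hence
$$(2/\ell)^j\|g_j\|_\nu\le C\sqrt{N_j},\qquad(2/\ell)^j\|g_j\|_\infty\le CN_j .$$

Now $\mathsf T_d(x)=\sum_{i\le d/2}t_i(2x)^{d-2i}$, with $|t_i|=\frac d{2(d-i)}\binom{d-i}i\le d^i/i!$. The inequality $d!/(d-m)!\ge(d/e)^m$ gives $d^{2i}N_{d-2i}\le(e/\kappa)^{2i}N_d$. Summing over $i$,
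$$\|g\|_\nu\le C\rho^{-d}\sqrt{N_d},\qquad\|g\|_\infty\le C\rho^{-d}N_d .$$
Let $d$ be the even member of $\{d_n-18,d_n-17\}$. Then $N_d\le Cn(\log L/L)^{17}$, so $\eps_n^2N_d\to0$. Also $\eps_n=o(\rho^{-d_n})$. Theorem \ref{main} and Lemma \ref{test} give the bound. For $a\le b/2$, the quantities $x_0,\kappa,1/\kappa,\rho$ are bounded in terms of $b$, which gives the uniformity.

\smallskip
ii) Let $d=d_n+2$. On $[a,b]$ define
$$U(x_0+\ell\cos t)=\sin(d+1)t\quad(0\le t\le\pi),\qquad v(\lambda)=ae^{-b}\,\frac{e^{\ell\lambda/b}}{\lambda}\,U(\lambda).$$
As $|v|\le1$, the formula $dG'_n=dG+\delta v(\lambda)(2p-1)\,d\lambda\,dp$ defines a distribution with the same design as $G$, at the stated distance from $G$.

Let $M_j=\int_a^b(\lambda-x_0)^jU\,d\lambda$. Since $2\sin(d+1)t\,\sin t=\cos dt-\cos(d+2)t$, we have $M_j=0$ unless $j=d+2i$ for an integer $i\ge0$. In that case
\begin{equation}\label{mom}
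0\le M_j=\frac{\pi\ell}2\Big(\frac\ell2\Big)^j\Big\{\binom ji-\binom j{i-1}\Big\}\le C\Big(\frac\ell2\Big)^j\binom ji .
\end{equation}

We first compare the targets. The Fourier series
$$\frac{\sin t}{x_0/\ell+\cos t}=2\sum_{m\ge1}(-1)^{m-1}\rho^{-m}\sin mt$$
gives $|\int_a^bU\,d\lambda/\lambda|=\pi\rho^{-d-1}$. The function $U$ is orthogonal to polynomials of degree less than $d$. So, by Taylor's formula, its integral against $(e^{\ell\lambda/b}-1)/\lambda$ is $O(C^d/d!)$. Therefore
$$|\eta(G'_n)-\eta(G)|=\frac\delta6\Big|\int_a^bv\,d\lambda\Big|\ge c\,\delta\rho^{-d}.$$

Next we compare the densities, which agree at $y=0$. Put $m_k=\int_a^be^{-x_0\lambda/b}\lambda^kU\,d\lambda$. A $B(k,p)$ probability integrates over $p\in[0,1]$ to $1/(k+1)$. So at each of the $k+1$ points with $|y|=k\ge1$,
$$|f_{G'_n}(y)-f(y)|\le\frac{C\delta\,|m_{k-1}|}{(k+1)!},\qquad f(y)\ge\frac{c\,\delta\,b^k}{(k+1)(k+1)!}.$$
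As $\delta\le1/(b-a)$, it follows that
\begin{align*}
H^2(f_{G'_n},f)\le\sum_y\frac{(f_{G_n'}-f)^2}f&\le C\sum_{k\ge0}\frac{m_k^2}{k!\,b^k}
=C\iint e^{(\lambda\lambda'-x_0\lambda-x_0\lambda')/b}U(\lambda)U(\lambda')\,d\lambda\,d\lambda'\\
&=Ce^{-x_0^2/b}\sum_{j\ge0}\frac{M_j^2}{j!\,b^j}.
\end{align*}
We have $(d+2i)!\,d!/(d+i)!^2\le\binom{2i}i\le4^i$. By (\ref{mom}), the last expression is thus at most
$$C\sum_{i\ge0}\frac{4^i}{i!^2\,d!\,\kappa^{d+2i}}\le\frac C{N_d}\le\frac C{\kappa dn}=o(1/n).$$
Now apply (\ref{lecam}).

\smallskip
iii) We may assume $0\le T_n\le1$. The sets
$$\mathcal F_m=\{G\in\Gamma_\nu:\ R_n(T_n,G)\le m\alpha_n\rho^{-d_n}\text{ for all }n\ge m\}$$
are closed. Suppose that $\mathcal F_m$ contains a ball about $G_0$. For small $\beta>0$, the distribution $G=(1-\beta)G_0+\beta\,\nu\otimes Uniform[0,1]$ satisfies the condition in ii), with $\delta$ proportional to $\beta$. If $\beta$ is small enough, then $G$ and all the $G'_n$ lie in the ball. For large $n$ this contradicts ii). Hence $\bigcup_m\mathcal F_m$ is meagre.
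\end{proof}

\noindent{\bf Remark.} The same order holds for the root mean squared error, by the probability bound in i) and Jensen's inequality. Since $d_n-L/\log L\sim L\log\log L/(\log L)^2$, the rate $\rho^{-d_n}$ is smaller than Ali's upper bound, of order $\rho^{-\lfloor L/\log L\rfloor}$, by more than any power of $\log n$. The lower bounds in ii) and iii) apply even to estimators that know the design. Some condition on the design is needed in iii), as Corollary \ref{finite} shows.

\subsection{Unbounded intensities.}

Let $\Gamma[a,\infty)$ be the class of $G$ under which $\lambda\ge a$.

\begin{theorem}\label{unbounded}
Fix $A>0$. The following hold uniformly in $0<a\le A$, with $o(1)$ terms that depend only on $n$ and $A$.

\smallskip\noindent
{\rm i)} For every $G$, with probability at least $1-3n^{-2}$, every GMLE satisfies
$$|\hat\eta-\eta(G)|\le G(\lambda<a)+\frac{1+o(1)}{\cosh^2\sqrt{a\log n}} .$$

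\noindent
{\rm ii)} For every estimator $T$,
$$\sup_{G\in\Gamma[a,\infty)}R_n(T,G)\ge\frac{1-o(1)}{2\cosh(2\sqrt{a\log n})}.$$

\noindent
In particular, the maximal risk of the GMLE over $\Gamma[a,\infty)$ is at most $4+o(1)$ times the minimax risk.
\end{theorem}

\begin{proof}
Constants may depend on $A$.

\smallskip
i) We use $\cos(\tau\sqrt{z-a})$, the classical entire analogue of a Chebyshev polynomial. Let
$$Q(\lambda)=\frac{1+\cos(\tau\sqrt{\lambda-a})}{1+\cosh(\tau\sqrt a)},\qquad\tau^2=4L-80\log L .$$
Then $0\le Q\le1$ on $[0,\infty)$, $Q(0)=1$, and $Q\le\cosh^{-2}(\tau\sqrt a/2)$ on $[a,\infty)$. Writing $e^z\cos(\tau\sqrt{z-a})=\sum_kg^*(k)z^k/k!$, we have $g=(1+g^*)/\{1+\cosh(\tau\sqrt a)\}$.

Let $\beta=1-\tau^{-2}$ and $v=|\operatorname{Im}\sqrt{z-a}|$. Then
$$2v^2=|z-a|-\operatorname{Re}(z-a)\le|z|-\operatorname{Re}z+2a,\qquad\tau v\le\frac{\tau^2}{8\beta}+2\beta v^2 .$$
So on the circle $z=ke^{it}$,
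$$|e^z\cos(\tau\sqrt{z-a})|\le C\exp\{\tau^2/8+k-\tau^{-2}k(1-\cos t)\}.$$
For $k\ge1$, Cauchy's formula and Stirling's formula give
$$|g^*(k)|\le Ck!\,(e/k)^ke^{\tau^2/8}\,\tau/\sqrt k\le C\tau e^{\tau^2/8}.$$
The final bound also holds for $g^*(0)=\cosh(\tau\sqrt a)$. Since $e^{\tau^2/8}=\sqrt nL^{-10}$, we obtain $\eps_n\|g\|_\infty=o(1)\cosh^{-2}(\tau\sqrt a/2)$. Finally, $\|g\|_\infty\ge1$ and $\tau/2=\sqrt L-o(1)$. The claim follows from Theorem \ref{main} and Lemma \ref{test}.

\smallskip
ii) We use the label-swapping construction of Ali (2026). Let $\sigma$ be a signed measure on $(0,\infty)$ of total variation one. Let $G_+$ have design $|\sigma|$, with $p=1$ on the positive part of $\sigma$ and $p=0$ on the negative part. Let $G_-$ have the two values of $p$ interchanged. Then
\begin{equation}\label{swap}
\eta(G_+)-\eta(G_-)=\int d\sigma,\qquad(f_{G_+}-f_{G_-})(k,0)=-(f_{G_+}-f_{G_-})(0,k)=q_\sigma(k)
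\end{equation}
for $k\ge1$, and the two densities agree at all other points.

Now let $\tau=2\sqrt L$. For $j\in\mathbb Z$ put $x_j=a+(j\pi/\tau)^2$ and $w_j=\sqrt a\tanh(\tau\sqrt a)/(\tau x_j)$. Let $\sigma$ be the sum over $j$ of point masses $(-1)^jw_j$ at $x_j$. The partial fraction expansions of $\coth$ and $1/\sinh$ give
$$\sum_jw_j=1,\qquad\int d\sigma=1/\cosh(\tau\sqrt a).$$
For $k\ge1$, the even function $\Phi(z)=q_{a+z^2}(k)/(a+z^2)$ is a polynomial times $e^{-z^2}$. By Poisson summation,
$$\sum_j(-1)^j\Phi(j\pi/\tau)=\frac{2\tau}\pi\sum_{m=1,3,5,\dots}\int e^{im\tau x}\Phi(x)\,dx .$$
Move each integral to the line $\operatorname{Im}z=\tau/4$, which produces a factor $e^{-m\tau^2/4}$. Put $\zeta(x)=a+(x+i\tau/4)^2$. Then
$$|q_{\zeta}(k)|=e^{|\zeta|-\operatorname{Re}\zeta}q_{|\zeta|}(k)\le e^{\tau^2/8}q_{|\zeta|}(k),\qquad|\zeta(x)|\ge\tfrac12(x^2+\tau^2/16)\ge a .$$
Consequently
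$$|q_\sigma(k)|\le Ce^{-\tau^2/8}\int q_{|\zeta(x)|}(k)\frac{dx}{|\zeta(x)|}\le\frac C{\sqrt{nL}}\,q_{\nu_0}(k),$$
where $\nu_0$ is the image under $|\zeta|$ of the normalized measure $dx/|\zeta(x)|$. It is a distribution on $[a,\infty)$.

Mix each of $G_\pm$, with weight $L^{-1/2}$, with the distribution under which $\lambda\sim\nu_0$ and $p$ is an independent fair coin. The squared Hellinger distance between the resulting densities is at most
$$C\sqrt L\sum_{k\ge1}\frac{q_\sigma(k)^2}{q_{\nu_0}(k)}\le\frac C{n\sqrt L}.$$
Their targets differ by $(1-L^{-1/2})/\cosh(2\sqrt{aL})$, so (\ref{lecam}) proves ii). The last assertion of the theorem follows from $2\cosh2x\le4\cosh^2x$.
\end{proof}

\subsection{Persistence.}

As a stratification is refined, the intensities decrease. Following Greenshtein and Ritov (2019), call $T_n$ persistent over classes $\Gamma_n$ if $T_n-\eta(G_n)\to0$ in probability for every sequence $G_n\in\Gamma_n$. They observe that the GMLE is persistent when $\lambda$ stays in a fixed compact subset of $(0,\infty)$. The next corollary gives the exact thresholds.

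\begin{corollary}\label{pers}
Let $a_n>0$ tend to zero, and fix $b>0$.

\smallskip\noindent
{\rm i)} A persistent estimator over $\Gamma[a_n,\infty)$ exists if and only if $a_n\log n\to\infty$.

\smallskip\noindent
{\rm ii)} A persistent estimator over $\Gamma[a_n,b]$ exists if and only if $a_n(\log n/\log\log n)^2\to\infty$.

\smallskip\noindent
In both cases the GMLE is persistent whenever some estimator is.
\end{corollary}

\begin{proof}
Estimators may be clipped to $[0,1]$, and persistence then means that the maximal risk tends to zero. So i) follows from Theorem \ref{unbounded}. In ii), $\log\rho\asymp\sqrt{a_n}$ and $d_n\sim L/\log L$. Hence sufficiency follows from Theorem \ref{bounded} i).

For necessity we repeat Ali's lower bound with $a=a_n$. Let $m=\lceil2L/\log L\rceil$. By Chebyshev's extremal property and duality, there is a signed measure $\sigma$ on $[a_n,b]$ of total variation one that annihilates $\lambda,\dots,\lambda^m$ and has $\int d\sigma=1/\mathsf T_m(x_0/\ell)\ge\rho^{-m}$. The $j$th derivative of $\lambda\mapsto q_\lambda$ has $\ell^1$ norm at most $2^j$. So Taylor's formula at zero gives
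$$\sum_{k\ge1}|q_\sigma(k)|\le\frac{(2b)^{m+1}}{(m+1)!}=o(1/n).$$
By (\ref{swap}) and (\ref{lecam}), the minimax risk is at least $(\frac12-o(1))\rho^{-m}$. This is bounded away from zero along any subsequence on which $a_n(L/\log L)^2$ is bounded.
\end{proof}

\section{Generalizations.}

{\bf Fixed strata.} Suppose that $\theta_1,\dots,\theta_n\in\Omega$ are fixed, and that the $Y_i\sim f_{\theta_i}$ are independent. Let $G$ be the empirical distribution of the $\theta_i$, so that $\eta(G)=n^{-1}\sum p_i$ is the finite population mean. Randomness entered the proof of Theorem \ref{main} only through the union bound for $\mathcal A$ and the inequalities of Bernstein and Hoeffding. These require only independence and the identity $n^{-1}\sum_i\Pr(Y_i=y)=f_G(y)$. Hence (\ref{mainineq}), Theorem \ref{bounded} i) and Theorem \ref{unbounded} i) hold unchanged for fixed strata.

\medskip\noindent
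{\bf Non-binary outcomes.} Suppose that, given the stratum, the outcomes $Z_{ij}\in[0,1]$ are iid and independent of $K_i$. Greenshtein and Ritov (2019) estimate the population mean by $\int_0^1\hat\eta^{\,t}\,dt$, where $\hat\eta^{\,t}$ is the GMLE based on the indicators $1\{Z_{ij}>t\}$. All these binary problems have the same design. The risk bounds given by Corollary \ref{finite}, Theorem \ref{bounded} i) and Theorem \ref{unbounded} i) depend on $G$ only through the design. By Fubini's theorem, they also hold for this estimator.

\section*{References}
\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.3em}}
\item Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
\item Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. {\it Statistica Sinica} {\bf 25}, 423--456.
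\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.} {\bf 19}, 633--667.
\item Greenshtein, E. and Ritov, Y. (2019). Generalized maximum likelihood estimators and their applications to stratified sampling and post-stratification with many unobserved strata. arXiv:1909.09336.
\item Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. {\it Electron. J. Statist.} {\bf 16}, 5934--5954.
\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.
\item Han, Y., Mart\'inez Le\'on, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.
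\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.} {\bf 37}, 1647--1684.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Statist.} {\bf 27}, 887--906.
\item Lindsay, B. G. (1995). {\it Mixture Models: Theory, Geometry and Applications.} IMS, Hayward, CA.
\item Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. {\it Ann. Statist.} {\bf 35}, 917--930.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Shen, Y. and Wu, Y. (2022). Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist.} {\bf 47}, 857--883.
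\item Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. {\it Statistica Sinica} {\bf 19}, 1297--1318.
\item Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\end{list}

\end{document}
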